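# THE ALPHABET SIZE NEEDED FOR COMPARING DETERMINISTIC FINITE-MEMORY AUTOMATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how large a finite alphabet must be so that an identity among simple deterministic finite-memory automata, once verified over that alphabet, holds over the infinite one. For $m$ automata with $k$ windows each, the product construction gives $m(k-1)+1$ symbols. We prove that $k+m$ symbols suffice for every linear identity, and that this is optimal for $m\ge2$ and $k\ge m^2$. For equivalence the exact answer is $\min\{k+2,2k-1\}$, which corrects the value $k$ stated by Sakamoto (1998). We also determine which Boolean operations and counting conditions admit a bound $k+O(1)$, and show that other conditions realize every rational growth rate at least 1. Finally, we recover an automaton in polynomial time from a DFA for its restriction to $k+2$ symbols.

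## 1. Introduction

Finite-memory automata were introduced by Kaminski and Francez (1994). They read strings over an infinite alphabet $\Omega$ and keep symbols in $k$ registers, called windows. Sakamoto (1998) studied the *simple deterministic* ones (simple DFMAs), whose windows are initially blank, and learned them through their restrictions to finite alphabets. His Theorem 3.13 states that two simple DFMAs with at most $k$ windows are equivalent whenever they agree over $k$ symbols.

That statement is false. Each of the languages
$$\{aba\mid a\ne b\}\qquad\text{and}\qquad\{abc\mid a\ne b,\ b\ne c\}\tag{1}$$
is accepted with two windows, and they coincide over two symbols. Learnability itself is not in doubt; see Moerman et al. (2017). But the example raises a question that seems not to have been studied. *How many symbols does it take to verify a given relation among several automata?* We call this number the *cutoff* of the relation.

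The standard argument gives a separate name to every symbol stored by any of the automata. It yields $2k-1$ symbols for two automata and $m(k-1)+1$ for $m$ automata. In the same manner, Murawski, Ramsay and Tzevelekos (2025) use $2k+2$ symbols for bisimilarity in a richer model. The bound of Bojańczyk, Klin and Moerman (2021) for weighted register automata applies to linear identities over a field, but it is exponential in $k$ and depends on the number of states. The equivalence algorithms of Murawski et al. (2018) and Fujinami (2026) work symbolically and concern running time. For equivalence, we know of no valid earlier alphabet bound better than the product bound.

In this paper, we show that for linear identities each automaton costs one additional symbol, rather than a whole set of windows. The cutoff is at most $k+m$, whatever the number of states, and equivalence needs exactly $k+2$ symbols for $k\ge3$. One consequence is that a stronger assertion can be cheaper to verify. That $m$ languages *partition* $\Omega^*$ can be checked over $k+m$ symbols, although covering alone needs $m(k-1)+1$ and disjointness alone needs $2k-1$.

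Both Sakamoto's argument and the product argument look for one string over the small alphabet that imitates a given string in all automata at once. The lower bound for covering shows that such a string need not exist. We therefore rename the memory of each automaton separately, by an integer combination of injections, and require only that these combinations agree on shared symbols. Families of this kind resemble the *designs* used against Nullstellensatz proofs of the pigeonhole principle (Beame et al. (1998)). We extend them by means of a theorem on chessboard complexes.

Section 2 fixes the notation. Section 3 proves the upper and lower bounds, treats nonlinear conditions, and gives the application to learning. Section 4 states what remains open.

## 2. Preliminaries

Let $\Omega$ be a countably infinite alphabet and $\sharp\notin\Omega$ a blank. We write $\|X\|$ for the cardinality of a set and $[w]$ for the set of symbols in a string $w$. An *assignment* is a string over $\Omega\cup\{\sharp\}$ in which no symbol of $\Omega$ is repeated. Its positions are called *windows*.

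**DEFINITION 2.1.** (Kaminski and Francez (1994), Sakamoto (1998)) A *DFMA with $k$ windows* consists of a finite set $Q$ of states, an initial state, an initial assignment of length $k$, and mappings
$$\varrho:Q\to\{1,\dots,k\},\qquad \mu:Q\times\{1,\dots,k\}\to Q,\qquad o:Q\to D.$$
It is *simple* if the initial assignment is $\sharp^k$.

A *configuration* is a state together with an assignment. Suppose that $c$ is read in state $p$. If some window $j$ holds $c$, then $c$ *goes to* window $j$ and the assignment is unchanged. Otherwise $c$ goes to window $j=\varrho(p)$ and overwrites it. In both cases the next state is $\mu(p,j)$. We denote this step by $\gamma\vdash^c\gamma'$.

By $f_\gamma(v)$ we denote the output $o(q)$ of the state $q$ reached from $\gamma$ on $v$. We write $f_A$ when $\gamma$ is the initial configuration of $A$. An *acceptor* has $D=\{0,1\}$ and $L(A)=f_A^{-1}(1)$.

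Let $[\gamma]\subset\Omega$ be the set of symbols stored in $\gamma$. For an injection $\varphi$ defined on $[\gamma]$, let $\varphi\gamma$ be the configuration obtained by renaming these symbols. Every step $\gamma\vdash^c\gamma'$ has two properties.

- **(P1)** $[\gamma']\subseteq[\gamma]\cup\{c\}$.
- **(P2)** $\varphi\gamma\vdash^{\varphi(c)}\varphi\gamma'$ for every injection $\varphi:[\gamma]\cup\{c\}\to\Omega$.

Hence $f_{\pi\gamma}(\pi v)=f_\gamma(v)$ for every permutation $\pi$ of $\Omega$. In particular, $f_A(\pi v)=f_A(v)$ if $A$ is simple.

In constructions, the state may declare some windows *free* and the others *used*. Suppose that $\varrho$ points to a free window. Then the automaton learns whether the input equals the content of a used window, and of which one. If it does not, the input ends up in a known free window, which may then be declared used. Thus $k$ windows suffice to remember $k-1$ symbols and compare every input with them. This gives the automata for (1).

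**DEFINITION 2.2.** A *condition* is a set $R\subseteq D^m$. It *holds over* $\Sigma$ for $A_1,\dots,A_m$ if $(f_{A_1}(w),\dots,f_{A_m}(w))\in R$ for all $w\in\Sigma^*$. The *cutoff* $c_R(k)$ is the least $n\ge1$ such that, for all simple DFMAs $A_1,\dots,A_m$ with at most $k$ windows, if $R$ holds over an alphabet of $n$ symbols, then it holds over $\Omega$.

By permutation invariance, the choice of the $n$ symbols is immaterial.

**DEFINITION 2.3.** A condition $R$ is *linear* if there are an abelian group $G$ and mappings $h_i:D\to G$ such that $R=\{y\mid h_1(y_1)+\dots+h_m(y_m)=0\}$.

For acceptors, examples are equivalence, the identity $L(A_3)=L(A_1)\triangle L(A_2)$, and the assertion that $L(A_1),\dots,L(A_m)$ partition $\Omega^*$.

The following is the usual product bound.

**PROPOSITION 2.4.** *For every $R\subseteq D^m$, $c_R(k)\le m(k-1)+1$.*

PROOF. Let $\|\Sigma\|=m(k-1)+1$ and $w=c_1\cdots c_\ell$. Let $\gamma_i^t$ be the configuration of $A_i$ after $t$ symbols, and $U_t=\bigcup_i[\gamma_i^t]$. For $t\ge1$ all automata store $c_t$, so $\|U_t\|\le\|\Sigma\|$.

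We construct symbols $b_t\in\Sigma$ and injections $\varphi_t:U_t\to\Sigma$ such that $b_1\cdots b_t$ leads $A_i$ to $\varphi_t\gamma_i^t$. We start with $U_0=\emptyset$. If $c_t\in U_{t-1}$, take $b_t=\varphi_{t-1}(c_t)$, restrict $\varphi_{t-1}$, and use (P2).

Otherwise choose $b_t\notin\varphi_{t-1}(U_t\setminus\{c_t\})$. Put $\varphi_t(c_t)=b_t$ and keep the other values. In $\varphi_{t-1}\gamma_i^{t-1}$, the symbol $b_t$ is either absent or in the window selected by $\varrho$. Both cases lead to $\varphi_t\gamma_i^t$. Thus $b_1\cdots b_\ell$ produces the same outputs as $w$. □

The *chessboard complex* $M_{s,n}$ is the simplicial complex whose faces are the partial injections from an $s$-element set to an $n$-element set.

**THEOREM 2.5.** (Björner, Lovász, Vrećica and Živaljević (1994)) *If $s\ge1$ and $n\ge2s-1$, then $M_{s,n}$ is $(s-2)$-connected. In particular, $\widetilde H_{s-2}(M_{s,n};\mathbb Z)=0$.*

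## 3. Cutoffs of simple DFMAs

### 3.1. Signed renamings and their extension

Fix a finite alphabet $\Sigma\subset\Omega$.

**DEFINITION 3.1.** A *signed renaming* of a finite set $X$ is a formal integer combination $\xi=\sum_\varphi\xi(\varphi)\varphi$ of injections $\varphi:X\to\Sigma$. Its *restriction* to $Z\subseteq X$ is $\xi|_Z=\sum_\varphi\xi(\varphi)\,\varphi|_Z$. Signed renamings $\xi_1,\dots,\xi_m$ of $X_1,\dots,X_m$ are *compatible* if
$$\xi_i|_{X_i\cap X_j}=\xi_j|_{X_i\cap X_j}\quad\text{for all }i,j.$$

A signed renaming of $\emptyset$ is an integer, and $\xi|_\emptyset$ is the sum of the coefficients of $\xi$. Note that $\bigcup_iX_i$ may be much larger than $\Sigma$.

**LEMMA 3.2.** *Let $m\ge1$, let $X_1,\dots,X_m\subseteq Y$, and let $\|\Sigma\|\ge\|Y\|+m-1$. For all compatible signed renamings $\xi_i$ of the $X_i$, there is a signed renaming $\eta$ of $Y$ with $\eta|_{X_i}=\xi_i$ for every $i$.*

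PROOF. We fix $m$ and use induction on $\|Y\|$ and, for fixed $Y$, on $\sum_i\|Y\setminus X_i\|$. If some $X_i=Y$, take $\eta=\xi_i$. This includes the case $Y=\emptyset$.

Suppose that $\|Y\setminus X_i\|\ge2$ for some $i$, and choose $Y'$ with $X_i\subsetneq Y'\subsetneq Y$. By the first induction, the restrictions $\xi_j|_{X_j\cap Y'}$ have a common extension $\eta'$ to $Y'$. Replace $(X_i,\xi_i)$ by $(Y',\eta')$. The new family is compatible, so the second induction gives a common extension to $Y$. This also extends $\xi_i=\eta'|_{X_i}$.

In the remaining case every $X_i$ omits exactly one element. Equal sets carry equal signed renamings, so we may discard repetitions and write $X_i=Y\setminus\{y_i\}$ for distinct $y_1,\dots,y_s$, where $s\le m$. Put $S=\{y_1,\dots,y_s\}$ and $B=Y\setminus S$.

Fix an injection $\beta:B\to\Sigma$. The terms of $\xi_i$ that agree with $\beta$ on $B$ form a combination $\xi_i^\beta$ of injections $S\setminus\{y_i\}\to\Sigma\setminus\beta(B)$. These combinations are compatible, because $B$ lies in every $X_i\cap X_j$. Moreover,
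$$n=\|\Sigma\setminus\beta(B)\|\ge s+m-1\ge2s-1.$$

Orient the faces of the chessboard complex on $S$ and $\Sigma\setminus\beta(B)$ by the order $y_1,\dots,y_s$. Consider the $(s-2)$-chain $z=\sum_i(-1)^{i-1}\xi_i^\beta$. For $i<j$, the part of $\partial z$ with domain $T=S\setminus\{y_i,y_j\}$ is
$$(-1)^{i+j}\bigl(\xi_j^\beta|_T-\xi_i^\beta|_T\bigr)=0.$$
So $z$ is a reduced cycle. By Theorem 2.5, there is a combination $\eta^\beta$ of injections $S\to\Sigma\setminus\beta(B)$ with
$$z=\partial\eta^\beta=\sum_i(-1)^{i-1}\eta^\beta|_{S\setminus\{y_i\}}.$$
Comparing domains gives $\eta^\beta|_{S\setminus\{y_i\}}=\xi_i^\beta$. Adjoining $\beta$ to each term of $\eta^\beta$ and summing over $\beta$ gives $\eta$. □

**LEMMA 3.3.** *Let $X_i\subseteq Y_i$ and $\|\Sigma\|\ge\|Y_i\|+m-1$ for $1\le i\le m$. Every compatible family $(\xi_i)$ on the sets $X_i$ is the restriction of a compatible family $(\eta_i)$ on the sets $Y_i$.*

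PROOF. Apply Lemma 3.2 to $Y_1$ and the restrictions $\xi_j|_{X_j\cap Y_1}$. The resulting $\eta_1$ extends $\xi_1$, and $(\eta_1,\xi_2,\dots,\xi_m)$ is compatible. Repeat for the indices $2,\dots,m$, each time with the current family. □

### 3.2. The bound $k+m$ and its optimality

We now follow a counterexample backwards and rewrite it symbol by symbol. The automata need not be simple for this.

**THEOREM 3.4.** *Let $A_1,\dots,A_m$ be DFMAs with at most $k$ windows and with outputs in an abelian group, and let $f=f_{A_1}+\dots+f_{A_m}$. If $f(w)\ne0$, then $f(w')\ne0$ for some $w'$ with $|w'|=|w|$ and $\|[w']\|\le k+m$.*

PROOF. Let $\|\Sigma\|=k+m$ and $w=c_1\cdots c_\ell$. Let $\gamma_i^t$ be the configuration of $A_i$ after $c_1\cdots c_t$, and $X_i^t=[\gamma_i^t]$. For a compatible family $\xi$ on $X_1^t,\dots,X_m^t$ and a string $v\in\Sigma^{\ell-t}$, define
$$V_t(\xi,v)=\sum_{i=1}^m\sum_\varphi\xi_i(\varphi)\,f_{\varphi\gamma_i^t}(v).$$
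We show by downward induction on $t$ that $V_t(\xi,v)\ne0$ for some $\xi$ and $v$.

For $t=\ell$, apply Lemma 3.3 to the family $(1,\dots,1)$ on empty sets. This gives a compatible family $\xi$ on the $X_i^\ell$ in which every $\xi_i$ has coefficient sum 1. Renaming does not change the state, so $V_\ell(\xi,\varepsilon)=f(w)\ne0$.

Assume $V_t(\xi,v)\ne0$ with $t\ge1$, and put $c=c_t$ and $Y_i=X_i^{t-1}\cup\{c\}$. By (P1), $X_i^t\subseteq Y_i$. Since $\|Y_i\|\le k+1$, Lemma 3.3 extends $\xi$ to a compatible family $\eta$ on the $Y_i$.

For $a\in\Sigma$, let $\eta_i^a$ consist of the terms of $\eta_i$ that send $c$ to $a$. Since $c$ lies in every $Y_i\cap Y_j$, the family $\eta^a$ is compatible. So is the family $\xi^a$ given by $\xi_i^a=\eta_i^a|_{X_i^{t-1}}$. By (P2),
$$V_t(\xi,v)=\sum_{i,\psi}\eta_i(\psi)\,f_{\psi\gamma_i^t}(v)
=\sum_{i,\psi}\eta_i(\psi)\,f_{\psi\gamma_i^{t-1}}(\psi(c)v)
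=\sum_{a\in\Sigma}V_{t-1}(\xi^a,av).$$
Some term of the last sum is nonzero, which completes the induction.

We arrive at $V_0(\xi,v)\ne0$ with $v\in\Sigma^\ell$. If the automata are simple, all $\xi_i$ are the same integer. Then $V_0(\xi,v)$ is a multiple of $f(v)$, and we take $w'=v$.

In general, let $U=\bigcup_iX_i^0$. Apply Lemma 3.2 over a sufficiently large finite alphabet containing $\Sigma$ to obtain a common extension $\zeta$ of the $\xi_i$ to $U$. Extend each injection $\varphi$ occurring in $\zeta$ to a permutation $\pi_\varphi$ of $\Omega$. Then
$$0\ne V_0(\xi,v)=\sum_\varphi\zeta(\varphi)\sum_if_{\varphi\gamma_i^0}(v)=\sum_\varphi\zeta(\varphi)\,f(\pi_\varphi^{-1}v),$$
so one of the strings $\pi_\varphi^{-1}v$ serves as $w'$. □

The proof uses only (P1), (P2) and the bound on the number of stored symbols. It therefore applies equally to deterministic register automata that copy, permute or erase their $k$ registers, even with infinitely many states.

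**THEOREM 3.5.** *The cutoff of equivalence is exactly $\min\{k+2,\,2k-1\}$.*

PROOF. The upper bounds are Theorem 3.4, applied to $f_A-f_B$, and Proposition 2.4. The lower bound is trivial for $k=1$ and follows from (1) for $k=2$.

Let $k\ge3$. We describe acceptors $A$ and $B$ that differ in a single value of $\varrho$. Both reject every string not of the form $x_1\cdots x_k\,b\,e$ with distinct $x_1,\dots,x_k$, and both store $x_j$ in window $j$. The symbol $b$ is read with $\varrho=1$ by $A$ and with $\varrho=2$ by $B$. Both then proceed as follows.

- If $b$ went to window 1, read $e$ with $\varrho=3$ and accept iff $e$ goes to window 1 or 2.
- If $b$ went to window 2, read $e$ with $\varrho=2$ and accept iff $e$ goes to window 2.
- Otherwise reject.

If $b$ is one of the $x_j$, the two computations coincide. If it is not, then $A$ accepts iff $e\in\{b,x_2\}$, while $B$ accepts iff $e\notin\{x_1,x_3,\dots,x_k\}$. Hence $A$ and $B$ disagree exactly on the strings of $k+2$ pairwise distinct symbols. □

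The next lower bound borrows an idea from multiparty communication (Håstad and Goldmann (1991)): a term that ignores one block of the input can be computed by a party that cannot see that block.

**THEOREM 3.6.** *Every linear condition $R\subseteq D^m$ has $c_R(k)\le k+m$. If $G$ is a nonzero abelian group, $m\ge2$ and $k\ge m^2$, then the condition $y_1+\dots+y_m=0$ on $G^m$ has cutoff exactly $k+m$.*

PROOF. For the upper bound, compose the outputs with the $h_i$ and apply Theorem 3.4.

For the lower bound, we construct simple DFMAs with integer outputs whose sum is 1 on strings of $k+m$ pairwise distinct symbols and 0 elsewhere. Multiplying the outputs by a nonzero element of $G$ then proves the claim.

All automata output 0 unless the input is $x_1\cdots x_k\,b_1\cdots b_m$ with distinct $x_1,\dots,x_k$, and all store $x_l$ in window $l$. Choose disjoint sets $W_1,\dots,W_m$ of $m$ windows each, and windows $d_i\in W_i$. Define the following values in $\{0,1\}$.

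- $H_j=1$ iff one of $b_2,\dots,b_m$ equals some $x_l$ with $l\in W_j$.
- $E=1$ iff $b_1,\dots,b_m$ are distinct and none of $b_2,\dots,b_m$ equals an $x_l$ with $l\notin\bigcup_jW_j$.

Put
$$g_i=(-1)^{i-1}E\prod_{j<i}H_j\prod_{j>i}(1-H_j).$$
The $m-1$ symbols $b_2,\dots,b_m$ cannot meet $m$ disjoint sets, so $H_1\cdots H_m=0$. With $T_i=(-1)^iE\prod_{j\le i}H_j\prod_{j>i}(1-H_j)$ we have $g_i=T_{i-1}-T_i$ and $T_m=0$. Therefore
$$g_1+\dots+g_m=E\prod_j(1-H_j).\tag{2}$$

The value $g_i$ does not involve $H_i$. So an automaton in which $b_1$ has gone to window $d_i$ can compute $g_i$: it declares the other $m-1$ windows of $W_i$ free and uses them to read $b_2,\dots,b_m$.

Let $A_i$ read $b_1$ with $\varrho=d_i$. It outputs $g_i$ if $b_1$ goes to $d_i$, outputs $-g_{i-1}$ if $b_1$ goes to $d_{i-1}$, and outputs 0 otherwise. Indices are taken modulo $m$.

If $b_1=x_{d_j}$, the outputs of $A_j$ and $A_{j+1}$ cancel and all others are 0. If $b_1$ is any other $x_l$, all outputs are 0. If $b_1$ is new, the sum is (2), which is 1 if all $k+m$ symbols are distinct and 0 otherwise. □

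### 3.3. Nonlinear conditions and their cutoffs

All lower bounds in this subsection come from one construction. Fix $N\ge1$. In a string $x_1\cdots x_N\,z_1\cdots z_{N+1}$, call an index $j\le N$ *clean* if $x_j=z_j$ and $x_j\ne z_l$ for all $l\ne j$. In strings of other lengths no index is clean. For nonempty $J\subseteq\{1,\dots,N\}$, let $e_J(w)=0$ if all indices in $J$ are clean, and $e_J(w)=1$ otherwise.

**LEMMA 3.7.** *Let $J_1,\dots,J_p$ partition $\{1,\dots,N\}$. The vector $(e_{J_1},\dots,e_{J_p})$ is zero on some string, but on no string with at most $N$ distinct symbols. Any coordinates whose sets have total size at most $k-1$ are computed together by one simple DFMA with $k$ windows.*

PROOF. All indices are clean iff $z_1,\dots,z_{N+1}$ are distinct and $x_j=z_j$ for every $j\le N$. For the last assertion, the automaton remembers the relevant $x_j$ and compares each $z_l$ with them. □

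A condition $R\subseteq\{0,1\}^m$ has a *corner* if there are $t_1,\dots,t_m\in\{0,1,x,1-x,y,1-y\}$ such that, for $x,y\in\{0,1\}$,
$$(t_1,\dots,t_m)\in R\iff(x,y)\ne(0,0).$$

**LEMMA 3.8.** *If $R$ has a corner, then $c_R(k)\ge2k-1$.*

PROOF. We may assume $k\ge2$. Apply Lemma 3.7 with two sets of size $k-1$, and let $A_i$ output $t_i$ at $(x,y)=(e_{J_1},e_{J_2})$. Each $t_i$ involves at most one variable, so $k$ windows suffice. □

Together with Proposition 2.4, this shows that inclusion and disjointness of two languages have cutoff exactly $2k-1$.

For two natural families, corners are the only obstacle to a bound $k+O(1)$. The algebraic alternative used in the proof is familiar from the sparsification of constraint problems; see Chen, Jansen and Pieterse (2020).

**THEOREM 3.9.** *Let $R\subseteq\{0,1\}^m$ be one of the following conditions.*

*(a) $y_m=\Phi(y_1,\dots,y_{m-1})$, for a Boolean operation $\Phi$.*

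*(b) $y_1+\dots+y_m\in W$, for a set $W\subseteq\{0,\dots,m\}$.*

*If $\Phi$ is affine modulo 2, or if $W$ is empty, a singleton, or the intersection of $\{0,\dots,m\}$ with a residue class, then $c_R(k)\le k+m$ for all $k$. In every other case, $c_R(k)\ge2k-1$ for all $k$.*

PROOF. The listed conditions are linear, so Theorem 3.6 applies. In the other cases we find a corner.

(a) Write $\Phi$ as a multilinear polynomial modulo 2, and take a monomial that is minimal under inclusion among those of degree at least 2. Keep two of its variables, set its remaining variables to 1, and set all other variables to 0. The result has the form $(x+\alpha)(y+\beta)+\kappa$, so it takes the value $\kappa$ at exactly three points. Put $t_m=\kappa$, and negate variables so that the exceptional point is $(0,0)$.

(b) Here $\|W\|\ge2$. Suppose that $W$ contains $a+b-c$ whenever $a,b,c\in W$ and $0\le a+b-c\le m$. Let $c,c+\delta\in W$ have the least positive difference. Then $W$ contains every number in $\{0,\dots,m\}$ congruent to $c$ modulo $\delta$. By minimality of $\delta$ it contains no others, so $W$ is one of the listed sets.

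Hence there are $a,b,c\in W$ with $d=a+b-c\in\{0,\dots,m\}\setminus W$. The function $d+(a-d)x+(b-d)y$ takes the values $d,a,b,c$. It is a sum of $|a-d|$ terms $x$ or $1-x$, of $|b-d|$ terms $y$ or $1-y$, and of $\min\{a,b,c,d\}$ terms 1. There are $\max\{a,b,c,d\}\le m$ terms in all, and padding with zeros gives a corner. □

With more than two output values, intermediate growth rates occur. For $p\ge q\ge1$, let $R_{p,q}\subseteq(\{0,1\}^q)^p$ consist of the tuples
$$\bigl((y_i,y_{i+1},\dots,y_{i+q-1})\bigr)_{i=1}^p,\qquad y\in\{0,1\}^p\setminus\{0\},$$
with indices taken modulo $p$. These conditions are modelled on the relations by which Brakensiek et al. (2025) obtain rational exponents for the non-redundancy of constraint problems.

**THEOREM 3.10.** *For all $k$,*
$$p\lfloor(k-1)/q\rfloor+1\ \le\ c_{R_{p,q}}(k)\ \le\ \max\{k+2,\ \lfloor pk/q\rfloor+1\}.$$
*Thus every rational number at least 1 equals $\lim_k c_R(k)/k$ for some condition $R$ on a finite output set.*

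PROOF. The lower bound is trivial if $k\le q$. Otherwise apply Lemma 3.7 with $p$ sets of size $\lfloor(k-1)/q\rfloor$, and let $A_i$ output $(e_{J_i},\dots,e_{J_{i+q-1}})$.

For the upper bound, let $R_{p,q}$ hold over an alphabet $\Sigma$ of the stated size. Each bit $y_j$ is reported by $q$ automata. Their reports agree over $\Sigma$, and hence over $\Omega$ by Theorem 3.5. So the outputs determine a vector $y(w)$ for every $w\in\Omega^*$, and it remains to show $y(w)\ne0$.

Let $w=ucv$ with $u\in\Sigma^*$ and $c\notin\Sigma$. After $u$, at most $pk/q$ symbols are stored by $q$ or more automata. Choose $a\in\Sigma$ stored by fewer than $q$, and let $\tau$ exchange $a$ and $c$. Each bit is reported by some automaton that stores neither $a$ nor $c$ after $u$. Hence $y(u\,\tau(cv))=y(w)$.

The new string has the same length and a longer prefix in $\Sigma^*$. Repeating the step gives $w'\in\Sigma^*$ with $y(w)=y(w')\ne0$. □

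The condition $R_{m,1}$ says that $m$ languages cover $\Omega^*$. By Proposition 2.4, its cutoff is exactly $m(k-1)+1$.

### 3.4. The procedure $\mathcal{LIFT}$ and its correctness

By Theorem 3.5, the restriction to $\Sigma=\{a_1,\dots,a_{k+2}\}$ determines the language of a simple acceptor with $k$ windows. We now make this effective. As in Sakamoto's procedure $\mathcal{CONS}$, the transitions of a DFA are reused as transitions on windows. The difference lies in the choice of $\varrho$.

Put $z=a_{k+1}$, and let $\tau_j$ exchange $a_j$ and $z$. For a state $p$ of a DFA, let $K(p)$ be the language accepted from $p$.

> **Input:** a DFA $M=\langle Q,\Sigma,q_0,\delta,F\rangle$.
>
> 1. Let $Q'$ be the set of states reachable by strings over $\{a_1,\dots,a_k\}$.
> 2. For $p\in Q'$ and $j\le k$, put $\mu(p,j)=\delta(p,a_j)$.
> 3. For $p\in Q'$, let $\varrho(p)$ be any $j\le k$ with $K(\delta(p,z))=\tau_jK(\delta(p,a_j))$.
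> 4. Output the simple DFMA with states $Q'$, initial state $q_0$, mappings $\varrho,\mu$, and accepting states $F\cap Q'$.

Figure 1: Procedure $\mathcal{LIFT}$

**THEOREM 3.11.** *Let $A$ be a simple acceptor with at most $k$ windows, and let $M$ accept $L(A)\cap\Sigma^*$. Then $\mathcal{LIFT}$ computes in polynomial time a simple DFMA $B$ with $k$ windows and no more states than $M$, such that $L(B)=L(A)$.*

PROOF. We first show that step 3 is possible. Let $p=\delta(q_0,u)$ with $u\in\{a_1,\dots,a_k\}^*$, and consider the window that $A$ would overwrite after $u$. If it holds a symbol, let $a_j$ be that symbol. If it is blank, choose $j\le k$ so that $a_j$ is not stored. In both cases $\tau_j$ maps the configuration of $A$ after $ua_j$ to its configuration after $uz$, so $j$ passes the test. Each state requires at most $k$ equivalence tests of DFAs, which gives the time bound.

For $w\in\Sigma^*$, write $K_w=K(\delta(q_0,w))$. Since $A$ is simple, $\theta K_w=K_{\theta w}$ for every permutation $\theta$ of $\Sigma$.

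Suppose that in $B$ the symbols of $w$ go to windows $j_1,\dots,j_t$, and put $u=a_{j_1}\cdots a_{j_t}$. Then $B$ reaches the state $\delta(q_0,u)$, and window $j$ is nonblank iff $a_j\in[u]$. Say that $\theta$ *fits* $w$ if $\theta(a_j)$ is the content of window $j$ for every nonblank window $j$. We claim that
$$K_w=\theta K_u\quad\text{whenever }\theta\text{ fits }w.$$
All fitting permutations give the same string $\theta u$, so it suffices to prove this for one of them. The case $w=\varepsilon$ is clear. Assume the claim for $w$, and let $c\in\Sigma$ go to window $j$.

If $c$ was already stored, a permutation $\theta$ fitting $w$ also fits $wc$. Since $\theta(a_j)=c$, we get $K_{wc}=\theta K_{ua_j}$.

If $c$ was not stored, then $j=\varrho(\delta(q_0,u))$, and we can choose $\theta$ fitting $w$ with $\theta(z)=c$. By step 3,
$$K_{wc}=\theta K_{uz}=\theta\tau_jK_{ua_j},$$
and $\theta\tau_j$ fits $wc$. This proves the claim.

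In particular, $\varepsilon\in K_w$ iff $\varepsilon\in K_u$. Hence $A$ and $B$ agree over $\Sigma$, and Theorem 3.5 gives $L(B)=L(A)$. □

**THEOREM 3.12.** *Given $k$, every simple acceptor with at most $k$ windows is exactly learnable over $\Omega$ from a teacher who answers membership and DFA equivalence queries only about its restriction to $k+2$ symbols. The time is polynomial in $k$, the size of the minimum DFA of that restriction, and the length of the longest counterexample. For $k\ge3$, no learner succeeds with a teacher confined to $k+1$ symbols.*

PROOF. Run Angluin's (1987) algorithm, which learns the minimum DFA within this time bound, and then apply $\mathcal{LIFT}$. A teacher confined to $k+1$ symbols can give identical answers for the two automata constructed in Theorem 3.5. □

A reduction to DFA learning over a finite subalphabet is also used by Frank et al. (2025), for the different class of automata with name allocation.

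## 4. Concluding remarks

We have studied the number of symbols needed to verify a condition on simple DFMAs. Sakamoto's value $k$ for equivalence is too small, but by at most two. For every linear condition on $m$ automata, $k+m$ symbols suffice, whereas inclusion and covering need the full product bound.

Two problems are left open. First, we have proved that $k+m$ is optimal only for $k\ge m^2$, and for $m=2$ with $k\ge3$. We do not know the exact cutoff of linear identities when $m$ is large compared with $\sqrt k$.

Second, Theorems 3.9 and 3.10 do not classify all conditions. Does $\lim_k c_R(k)/k$ exist for every condition on a finite output set? If so, is it rational and computable from $R$?
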